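# Sketchy Global Newton Meets Its Worst Case: Tight Global Complexity for Whitened Coordinate and Gaussian Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketchy Global Newton (SGN) minimizes an $L$-semi-strongly self-concordant function on $\mathbb R^d$ using rank-$\tau$ updates. Its known iteration bound for accuracy $\varepsilon$ has leading term $\frac d\tau\sqrt{LR^3/\varepsilon}$, where $R$ is the local-norm diameter of the initial level set. We determine how far this bound can be improved.

Let $\Lambda=\min\{\sqrt{LR^3/\varepsilon},(LR)^{5/6}\}$. Suppose that $d\ge13$, $L^{-2}\le\varepsilon\le cR^2$ and $LR\ge C(d/\tau)^{9/2}$, for absolute constants $c,C$. Then the worst-case expected number of iterations is $\Theta(\frac d\tau\Lambda)$ for Hessian-whitened coordinate sketches and $\Theta((\frac d\tau)^{3/4}\Lambda)$ for Hessian-whitened Gaussian sketches. Moreover, for $d\ge13$, fixed $d/\tau$, large $LR$ and small $\varepsilon/R^2$, no unbiased sketch distribution improves on the order $\Lambda$, even if it adapts to all gradients and Hessians observed so far.

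The lower bounds come from a smooth convex function, fixed before the run, that confines the random iterates to a thin tube around a long curve.

## 1 Introduction

The global theory of Newton's method has developed along two lines. Self-concordance (Nesterov and Nemirovski, 1994) gives guarantees that do not depend on the coordinate system. Cubic regularization (Nesterov and Polyak, 2006) gives the convex rate $\mathcal O(k^{-2})$ in a fixed norm. The AICN method of Hanzely et al. (2022) joined the two: under semi-strong self-concordance, an explicit Newton stepsize achieves $\mathcal O(k^{-2})$.

In high dimension one prefers to solve the Newton system in a random subspace (Gower et al., 2019; Hanzely et al., 2020). Hanzely (2023, Theorem 2) showed that this preserves the fast rate. If the sketched projection is unbiased in the local norm, SGN satisfies

$$\mathbb E[f(x^k)-f^*]\le\frac{4d^3(f(x^0)-f^*)}{\tau^3k^3}+\frac{9d^2LR^3}{\tau^2k^2}.\tag{1}$$

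**Table 1.** Worst-case expected iteration counts of SGN for $d\ge13$, $L^{-2}\le\varepsilon\le cR^2$ and $LR\ge C(d/\tau)^{9/2}$.

| Sketch | Leading term from (1) | This work |
|---|---|---|
| Whitened coordinate | $\frac d\tau\sqrt{LR^3/\varepsilon}$ | $\Theta(\frac d\tau\Lambda)$ |
| Whitened Gaussian | $\frac d\tau\sqrt{LR^3/\varepsilon}$ | $\Theta((\frac d\tau)^{3/4}\Lambda)$ |
| Full rank (AICN) | $\sqrt{LR^3/\varepsilon}$ | $\Theta(\Lambda)$ |

### 1.1 Demands of a lower bound for random iterates

Bound (1) raises three questions. Is it attained? How long can the $k^{-2}$ phase last? Does the choice of unbiased sketch matter?

Later analyses give further upper bounds. Hanzely et al. (2024) obtain faster stepsized Newton methods under Hölder conditions on third derivatives. Zozoulenko et al. (2026) analyze AICN with inexact directions through the average squared cosine with the Newton direction. For all unbiased sketches this squared cosine has the same mean $\tau/d$, so it does not distinguish them. Gaussian subspaces have been studied for linear rates (Dereziński and Rebrova, 2022) and for nonconvex cubic regularization (Cartis et al., 2025).

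On the negative side, Arjevani et al. (2019) prove the smaller lower bound $k^{-7/2}$ for deterministic methods under a Lipschitz Hessian, in dimension growing with $k$. Slow or divergent examples for particular methods are often built by interpolation along a prescribed trajectory (Cartis et al., 2017; Bolte and Pauwels, 2022). That approach is unavailable for SGN. Its iterates may have a continuous distribution, and a sketch rule may deliberately steer them away from a bad region. We know of no published matching lower bound for SGN.

### 1.2 Contributions

- **The $k^{-2}$ phase ends.** For $LR\ge1$, every unbiased rule reaches accuracy $L^{-2}$ in $\mathcal O(\frac d\tau(LR)^{5/6})$ expected iterations (Theorem 1).
- **No sketch changes the exponents.** For $d\ge13$, fixed $d/\tau$, large $LR$ and small $\varepsilon/R^2$, every unbiased rule based on observed information needs order $\Lambda$ iterations (Theorem 2).
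- **Coordinates attain the known bound.** For $d\ge13$ and large $LR$, whitened coordinate sketches attain the last term of (1), up to a constant, when $k\tau/d$ is between orders $(LR)^{1/2}$ and $(LR)^{5/6}$ (Corollary 1).
- **Gaussian sketches are better.** In the regime of Table 1 their exact factor is $(d/\tau)^{3/4}$, including at rank one (Theorem 3). Already at $\varepsilon=R^2/16$, no unbiased rule has a smaller factor (Proposition 1).

These results concern the iteration count of SGN with its own stepsize. They do not count the cost of whitening, and they are not lower bounds for all second-order methods.

### 1.3 Objective and affine-invariant geometry

We minimize $f\in C^2(\mathbb R^d)$ with positive definite Hessian $\mathbf H(x)$. Euclidean vector and operator norms are written $|\cdot|$. The local norms are

$$\|h\|_x=\langle\mathbf H(x)h,h\rangle^{1/2},\qquad\|w\|_x^*=\langle\mathbf H(x)^{-1}w,w\rangle^{1/2}.$$

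**Definition 1** (Hanzely et al., 2022). The class $\mathcal F_L$ of *$L$-semi-strongly self-concordant* functions consists of those $f$ with

$$\big|\mathbf H(x)^{-1/2}(\mathbf H(y)-\mathbf H(x))\mathbf H(x)^{-1/2}\big|\le L\|y-x\|_x\quad\text{for all }x,y.$$

An *$(L,R)$-instance* is a pair $(f,x^0)$ with $f\in\mathcal F_L$ and $\|x-y\|_x\le R$ whenever $f(x),f(y)\le f(x^0)$.

## 2 Algorithm

Write $n_k=\mathbf H(x^k)^{-1}\nabla f(x^k)$ for the Newton direction and $g_k=\|n_k\|_{x^k}$ for the Newton decrement.

> **Algorithm 1: SGN** (Hanzely, 2023). For $k=0,1,\dots$, while $g_k>0$:
>
> 1. Draw a sketch $\mathbf S_k$. Let $\mathbf P_k$ be the projection onto its range that is orthogonal for $\|\cdot\|_{x^k}$.
> 2. Set $\theta_k=\|\mathbf P_kn_k\|_{x^k}/g_k$ and $\alpha_k=2/(1+\sqrt{1+2L\theta_kg_k})$.
> 3. Set $h_k=-\alpha_k\mathbf P_kn_k$ and $x^{k+1}=x^k+h_k$.

### 2.1 Geometry of sketches

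A *sketch rule* draws $\mathbf S_k$ from a distribution that depends measurably on the earlier sketches, the points $x^0,\dots,x^k$, and the values, gradients and Hessians of $f$ at these points. We write $\mathbb E_k$ and $\mathbb P_k$ for this draw, and put $p=\tau/d$. The rank may be random, in which case $\tau$ is its mean.

**Assumption 1** (Hanzely, 2023). The rule is *unbiased*: $\mathbb E_k\mathbf P_k=p\mathbf I$.

Hanzely (2023) obtains such rules by whitening, $\mathbf S_k=\mathbf H(x^k)^{-1/2}\mathbf M_k$. We speak of *coordinate sketches* when $\mathbf M_k$ consists of $\tau$ distinct uniformly chosen coordinate vectors. We speak of *Gaussian sketches* when $\mathbf M_k\in\mathbb R^{d\times\tau}$ has independent standard normal entries.

Assumption 1 fixes the second moment of $\theta_k$. Far from the solution, progress depends on a different moment.

**Definition 2.** An unbiased rule is *$b$-spread*, for $b\in(0,1]$, if $\mathbb E_k\theta_k^{3/2}\ge b\,p^{3/4}$ at every step.

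**Lemma 1.** Every unbiased rule satisfies $\mathbb E_k\|\mathbf P_kw\|_{x^k}^2=p\|w\|_{x^k}^2$ for all $w$, and $p\le\mathbb E_k\theta_k^{3/2}\le p^{3/4}$. In particular, it is $p^{1/4}$-spread. Gaussian sketches are $\frac34$-spread. For a $b$-spread rule and $\theta_*=(b/2)^{2/3}\sqrt p$,

$$\mathbb E_k\big[\theta_k^{3/2}\mathbf 1\{\theta_k\ge\theta_*\}\big]\ge\tfrac b2p^{3/4},\qquad\mathbb P_k(\theta_k\ge\theta_*)\ge(b/2)^4.\tag{2}$$

### 2.2 One step decrease

The next lemma records the usual cubic-model estimates; compare Hanzely (2023) and Zozoulenko et al. (2026). Let $m(t)=\min\{t^2,t^{3/2}\}$.

**Lemma 2.** For $f\in\mathcal F_L$, we have $\|h_k\|_{x^k}^2\le2\theta_kg_k/L$ and

$$\frac{m(L\theta_kg_k)}{3L^2}\le f(x^k)-f(x^{k+1})\le-\langle\nabla f(x^k),h_k\rangle\le\sqrt{2/L}\,(\theta_kg_k)^{3/2}.$$

Exchanging $x$ and $y$ in Definition 1 shows that curvature cannot disappear quickly. This is what ends the sublinear phase.

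**Lemma 3.** Every $f\in\mathcal F_L$ has a minimizer. If $g=\|\nabla f(x)\|_x^*$, then $f(x)-f^*\le\max\{g^2,7L^2g^4\}$.

## 3 Main convergence results

Let $T_\varepsilon=\min\{k:f(x^k)-f^*\le\varepsilon\}$. For a given rule on $\mathbb R^d$, define

$$\mathcal T=\sup_{(L,R)\text{-instances}}\mathbb E\,T_\varepsilon,\qquad\Lambda=\min\Big\{\sqrt{LR^3/\varepsilon},\,(LR)^{5/6}\Big\}.$$

The letters $c,C$ denote positive absolute constants, and $c_b,C_b$ depend only on $b$. Their values may change between occurrences. We write $\log_+t=\max\{\log t,0\}$.

### 3.1 Global upper bounds

**Theorem 1.** Let $LR\ge1$ and $0<\varepsilon\le R^2$. Every unbiased rule satisfies

$$\mathcal T\le\frac Cp\Big(\Lambda+\log_+\frac1{L^2\varepsilon}\Big).$$

If the rule is $b$-spread and $LR\ge p^{-10/3}$, then

$$\mathcal T\le C\Big(\frac{\Lambda}{b\,p^{3/4}}+\frac1p\log_+\frac1{L^2\varepsilon}\Big).$$

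### 3.2 A lower bound for every sketch rule

**Theorem 2.** Let $d\ge13$, and fix a $b$-spread unbiased rule. If $LR\ge C_bp^{-9/2}$ and $0<\varepsilon\le c_bR^2$, there is an $(L,R)$-instance with $f\in C^\infty$ such that

$$\mathbb P\big(T_\varepsilon>c_b\,p^{-3/4}\Lambda\big)\ge\tfrac12.$$

By Lemma 1, the theorem applies to *every* unbiased rule, with constants depending only on $d/\tau$. Thus the choice of sketches cannot change the exponents of $\varepsilon$ and $LR$.

### 3.3 Exact complexity

**Theorem 3.** Let $d\ge13$, $1\le\tau\le d$ and $L^{-2}\le\varepsilon\le cR^2$.

1. For coordinate sketches and $LR\ge C$, we have $\mathcal T=\Theta(\frac d\tau\Lambda)$.
2. For Gaussian sketches and $LR\ge C(d/\tau)^{9/2}$, we have $\mathcal T=\Theta((\frac d\tau)^{3/4}\Lambda)$.

The implied constants are absolute.

**Corollary 1.** Let $d\ge13$, $LR\ge C$ and $C\sqrt{LR}\le k\tau/d\le c(LR)^{5/6}$. For coordinate sketches there is an $(L,R)$-instance with

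$$\mathbb E[f(x^k)-f^*]\ge c\,\frac{d^2LR^3}{\tau^2k^2}.$$

**Corollary 2.** Let $d\ge13$ and $\Delta\ge C(d/\tau)^6$. Consider all $f\in\mathcal F_L$ and $x^0$ with $L^2(f(x^0)-f^*)\le\Delta$. The worst-case expected time to reach accuracy $L^{-2}$ is $\Theta(\frac d\tau\Delta^{5/8})$ for coordinate sketches and $\Theta((\frac d\tau)^{3/4}\Delta^{5/8})$ for Gaussian sketches.

For comparison, path-following enters the region of quadratic convergence in order $\sqrt\Delta$ full Newton steps, up to a logarithmic factor (Dvurechensky and Nesterov, 2024, Theorem 6). By Corollary 2, SGN does not match this even at full rank.

Two further limits are visible on a quadratic.

**Proposition 1.** Let $0<\varepsilon\le R^2/16$. Every unbiased rule has $\mathcal T\ge\frac18p^{-3/4}\sqrt{LR}$. Gaussian sketches with $d\ge13$ and $\tau\le d/2$ also have $\mathcal T\ge\frac1{3p}\log\frac{R^2}{8\varepsilon}$.

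Hence, for $\tau\le d/2$, part 2 of Theorem 3 extends to all $0<\varepsilon\le cR^2$ after adding the term $\frac d\tau\log_+\frac1{L^2\varepsilon}$.

We do not determine the exact complexity for $d<13$, or for Gaussian sketches when $LR$ is below the stated threshold.

### 3.4 The hard function

Theorem 2 and the lower bounds derived from it rest on one construction.

**Proposition 2.** For each $b\in(0,1]$ there are $L_0,C_1,C_2\ge1$ and $c_1>0$, depending only on $b$, with the following property. Fix $d\ge13$, a $b$-spread unbiased rule, and real numbers

$$\ell\ge10,\qquad g\ge C_2\max\{\sqrt\ell,\,p^{-3/2}\}.$$

There is a $C^\infty$ $(L_0,C_1\ell g)$-instance with $f(x^0)-f^*\le C_1\ell g^2$ on which

$$\mathbb P\big(f(x^K)-f^*>\ell g^2\big)\ge\tfrac12,\qquad K=\lfloor c_1p^{-3/4}\ell\sqrt g\rfloor.$$

The function has three ingredients.

- **A ridge.** Large radial curvature near a sphere makes the large radial gradient nearly invisible in the local norm.
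- **A long descent path.** A curve of length of order $\ell g$ fits on a sphere of radius of order $\sqrt\ell\,g$, and the function has slope about $g$ along it. We use the lacunary curve construction of Assouad (1983) and an extension argument in the spirit of Whitney (1935).
- **Random corrugations.** Small oscillations, similar in form to those of Nash (1954), nearly cancel the Hessian in one direction at a constant fraction of points. This direction points forward and toward the curve. Steps from those points are so much longer than other steps that they determine the drift, whatever the sketch rule does.

# Appendix

## A Table of frequently used notation

| Symbol | Meaning |
|---|---|
| $p,\ b$ | $\tau/d$; spread constant |
| $g_k,\ \theta_k$ | Newton decrement; fraction captured by the sketch |
| $\ell,\ g$ | Length parameter and slope of the descent path |
| $\rho,\ \lambda,\ W$ | Sphere radius; radial scaling; tube radius |
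| $\nu,\ \eta$ | Curvature left by the corrugation; error tolerance |

The constant $\nu\in(0,\frac12)$ is chosen in Appendix C.5 as a function of $b$. Then $\eta$ is chosen sufficiently small in terms of $\nu$, and $C_2$ sufficiently large in terms of all of these. Constants in $O(\cdot)$ are absolute.

## B Construction of the hard function

### B.1 A long descent path

We use the $C^{1,1}$ extension theorem (Whitney, 1934; Glaeser, 1958). Suppose that values $a(x)$ and vectors $w(x)$ on a closed subset of $\mathbb R^{12}$ satisfy

$$|w(x)-w(y)|\le M|x-y|,\qquad|a(y)-a(x)-\langle w(x),y-x\rangle|\le M|x-y|^2.$$

Then they are the values and gradients of a function on $\mathbb R^{12}$ whose gradient is $CM$-Lipschitz.

**Lemma 4.** For each $\eta\in(0,1)$ there is $C_\eta\ge1$ such that, for every $\ell\ge1$, there are a smooth unit-speed curve $\gamma:[-3\ell,3\ell]\to\mathbb R^{12}$ with $\gamma(0)=0$ and a function $\varphi\in C^\infty(\mathbb R^{12})$ satisfying:

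1. $|\gamma|\le C_\eta\sqrt\ell$, $|\gamma''|\le1$, and $|\gamma(s)-\gamma(t)|\ge c\min\{|s-t|,1\}$;
2. $|\varphi(\gamma(s))+s|\le1$ and $|\nabla\varphi(\gamma(s))+\gamma'(s)|\le\eta$;
3. $|\nabla^2\varphi|\le\eta$ and $|\nabla^3\varphi|\le C$ everywhere.

*Proof.* Let $j_0$ be the least integer with $2^{j_0}\ge8\ell$. Define a curve $\Upsilon:[0,2^{j_0+1}]\to\mathbb C^6=\mathbb R^{12}$ by

$$\Upsilon_r(t)=\sum_{0\le j\le j_0,\ j\equiv r\ (\mathrm{mod}\ 6)}2^{j/2}e^{it/2^j},\qquad r=0,\dots,5.$$

Over an interval of length $u$, the increment of term $j$ has modulus

$$2^{j/2+1}|\sin(u/2^{j+1})|\le\min\{2^{j/2+1},u2^{-j/2}\}.$$

Take $j=0$ if $u\le2$, and otherwise take $j$ with $2^j<u\le2^{j+1}$. This term contributes at least $(\sin1)u2^{-j/2}$. In the same coordinate, the higher terms contribute at most $\frac17u2^{-j/2}$ and the lower terms at most $\frac27u2^{-j/2}$. The increment of $\Upsilon$ therefore has norm at least $0.4\min\{u,\sqrt u\}$.

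Also $0.4\le|\Upsilon'|\le4$, $|\Upsilon''|\le2$ and $|\Upsilon|\le C\sqrt\ell$. Reparametrizing by arc length, restricting and translating gives a curve $\bar\gamma$ on $[-3\ell,3\ell]$ with $\bar\gamma(0)=0$ and, for $u=|s-t|$,

$$|\bar\gamma|\le C\sqrt\ell,\qquad|\bar\gamma''|\le C,\qquad|\bar\gamma(s)-\bar\gamma(t)|\ge c\min\{u,\sqrt u\}.$$

Prescribe the value $-s$ and gradient $-\bar\gamma'(s)$ at $\bar\gamma(s)$. The two left-hand sides in the extension theorem are at most $C\min\{u,1\}$ and $C\min\{u^2,u\}$. So there is an extension $\bar\varphi$ with a $C$-Lipschitz gradient.

For $a=C/\eta$ with $C$ large, set $\gamma(s)=a\bar\gamma(s/a)$. The function $a\bar\varphi(\cdot/a)$ has an $\eta$-Lipschitz gradient. Its convolution with a smooth symmetric probability density supported in the unit ball is the required $\varphi$. ∎

### B.2 The ridge

Set

$$\lambda=\frac1{\eta g},\qquad W=\eta^2g,\qquad\rho=\frac{2C_\eta g\sqrt\ell}\eta.$$

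For large $C_2$ we have $g\ge\eta^{-4}$ and $\lambda^2\rho\le\eta^2$.

Fix smooth nonincreasing functions $\chi$ and $\psi$ such that

- $\chi=1$ on $(-\infty,2]$ and $\chi=0$ on $[3,\infty)$;
- $\psi=1$ on $(-\infty,0]$ and $\psi(t)=t^{-2/3}$ for $t\ge2$.

Note that $|\psi'|\le C\psi^{3/2}$. Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and

$$\Psi''(z)=\lambda^2\,\psi(\lambda|z|-4W)\,\chi(4z/\rho^2).$$

For $z\ge-\rho^2/2$, integration gives

$$|\Psi'(z)|\le4\lambda W+C(\lambda^2\rho)^{2/3}=O(\eta).\tag{3}$$

For $x\in\mathbb R^d$, let $y$ be its first twelve coordinates, and put

$$z(x)=\tfrac12(|x|^2-\rho^2),\qquad\Xi(x)=(y,\lambda z(x))\in\mathbb R^{13}.$$

On $\mathbb R^{13}$ define

$$F_0(y,t)=t/\lambda+\Psi(t/\lambda)+g^2\varphi(y/g).$$

Let $V(X)$ be the distance from $X\in\mathbb R^{13}$ to the curve $\Gamma(s)=(g\gamma(s),0)$. If $V(X)\le4W$ and $\Gamma(s)$ is a nearest point, Lemma 4 and (3) give

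$$\nabla F_0/g=-(\gamma'(s),0)+O(\eta),\quad\nabla^2F_0=e_{13}e_{13}^\top+O(\eta),\quad|F_0+g^2s|\le2g^2.\tag{4}$$

In this region also $|\nabla^3F_0|=O(1/g)$.

### B.3 The corrugations

Let $U$ be the convolution of $V$ with a fixed smooth probability density, rescaled to have support in the ball of radius $\eta W$. Since $V$ is 1-Lipschitz,

$$|U-V|\le\eta W,\quad|\nabla U|\le1,\quad|\nabla^2U|\le\frac C{\eta W}=O(\eta),\quad|\nabla^3U|=O(1).\tag{5}$$

**Lemma 5.** Suppose that $V(X)\le4W$, with a nearest point $\Gamma(s)$ satisfying $|s|\le3\ell-1$. Then $\langle\nabla U,\nabla F_0/g\rangle=O(\eta)$ at $X$. If also $V(X)\ge W/4$, then $|\nabla U(X)|=1-O(\eta)$.

*Proof.* Let $V_0$ be the distance to the tangent line at $\Gamma(s)$, and let $|X'-X|\le\eta W$. A nearest point $\Gamma(s')$ to $X'$ lies within $10W$ of $\Gamma(s)$, so $|s'-s|=O(\eta^2)$ by Lemma 4. The projection of $X'$ onto the tangent line lies within $\eta W$ of $\Gamma(s)$.

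On a parameter interval of length $O(\eta^2)$, the curve and its tangent line differ by $O(g\eta^4)$. Thus $V(X')=V_0(X')+O(\eta^2W)$. It follows that $\nabla U(X)$ is within $O(\eta)$ of an average of $\nabla V_0$ over the ball.

All these gradients are perpendicular to the tangent, so (4) gives the first claim. If $V(X)\ge W/4$, they are unit vectors within $O(\eta)$ of one another, which gives the second. ∎

Fix a smooth 1-periodic function $\Sigma$ with $|\Sigma''|\le1$ and $\Sigma''=-1$ on $[0,\frac13]$. Fix a smooth $\beta\ge0$ with compact support in $(-1,1)$ and $\sum_{j\in\mathbb Z}\beta(t-j)=1$. For phases $\omega_j\in[0,1]$, define

$$N=\frac{1-\nu}2\,\chi(U/W)\sum_{|j|\le2\eta\ell g}\beta\Big(\frac{\eta F_0}g-j\Big)\,\Sigma\Big(\frac{F_0}g+U+\omega_j\Big).$$

The hard instance is

$$F=F_0+N,\qquad f=F\circ\Xi,\qquad x^0=\rho e_d.$$

Since $d\ge13$, we have $\Xi(x^0)=\Gamma(0)=0$.

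On the support of $N$ we have $V\le4W$ and, by (4), $|s|\le2\ell+3$. So Lemma 5 applies there. At most two summands are nonzero at any point. By (4) and (5), $N$ and its first three derivatives are $O(1)$, and on its support

$$\nabla^2N=\sigma\,\xi\xi^\top+O(\eta),\qquad\xi=\frac{\nabla F_0/g+\nabla U}{\sqrt2},\qquad|\xi|\le1+O(\eta).\tag{6}$$

Here

$$\sigma=(1-\nu)\,\chi(U/W)\sum_j\beta\Big(\frac{\eta F_0}g-j\Big)\Sigma''\Big(\frac{F_0}g+U+\omega_j\Big),\qquad|\sigma|\le1-\nu.$$

Indeed, every other term of $\nabla^2N$ contains a derivative of one of the two cutoff factors, or the Hessian of $F_0/g+U$. Each of these is $O(\eta)$.

### B.4 Semi-strong self-concordance

**Lemma 6.** There are $L_0,C_1\ge1$, depending only on $\nu$ and $\eta$, such that for all phases $(f,x^0)$ is an $(L_0,C_1\ell g)$-instance. Moreover, $f(x^0)-f^*\le C_1\ell g^2$ and $f^*\le-4\ell g^2$.

*Proof.* Put $\mathbf B(x)=\mathbf I+\Psi''(z(x))xx^\top$, and let $\mathbf J$ be the Jacobian of $\Xi$.

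*Step 1: the Hessian.* Wherever $V(\Xi(x))\le4W$, we have $\Psi''=\lambda^2$ and hence $\mathbf J^\top\mathbf J\preceq\mathbf B$. The chain rule gives

$$\mathbf H=\mathbf B+(\Psi'+\lambda\partial_{13}N)\mathbf I+\operatorname{diag}(\nabla^2\varphi(y/g),0)+\mathbf J^\top\nabla^2N\,\mathbf J.$$

By (3) and (6), for $\eta$ small in terms of $\nu$,

$$\tfrac\nu2\mathbf B\preceq\mathbf H\preceq3\mathbf B\quad\text{on }\mathbb R^d.\tag{7}$$

*Step 2: the third derivative.* We claim that $|\nabla^3f[h]^3|\le C\langle\mathbf Bh,h\rangle^{3/2}$. The ridge contributes

$$\Psi'''\langle x,h\rangle^3+3\Psi''\langle x,h\rangle|h|^2.$$

The second term obeys the claim because $\Psi''\le1$. For the first, use $|\Psi'''|\le C(\Psi'')^{3/2}$ when $z\le\rho^2/2$, and $|\Psi'''||x|^3\le C\lambda^{4/3}\rho^{-1/3}\le C$ otherwise.

The term containing $\varphi$ contributes $O(|h|^3)$. The corrugation contributes $\nabla^3N[\mathbf Jh]^3+3\lambda|h|^2\nabla^2N[\mathbf Jh,e_{13}]$, which obeys the claim because $\mathbf J^\top\mathbf J\preceq\mathbf B$ on its support.

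*Step 3: distant points.* Fix $x,x'$, and write $z=z(x)$, $z'=z(x')$ and

$$a=\langle\mathbf B(x)(x'-x),x'-x\rangle^{1/2}\ge|x'-x|.$$

We claim that

$$\mathbf B(x')\preceq C(1+a)\mathbf B(x).\tag{8}$$

If $z'\ge\rho^2/4$, then $\Psi''(z')|x'|^2\le C(\lambda^2\rho)^{2/3}\le C$. If $z'<\rho^2/4$ and $a\ge\rho/10$, then $\Psi''(z')|x'|^2\le2\lambda^2\rho^2\le20a$. Both cases give (8).

In the remaining case $z,z'\le\rho^2/2$, so the cutoff in $\Psi''$ equals one at both points. We have

$$\Psi''(z')\langle x',h\rangle^2\le2\Psi''(z')\langle x,h\rangle^2+2\lambda^2a^2|h|^2,\qquad\lambda^2a\le1.$$

It therefore suffices to prove $\psi(t')\le C(1+a)\psi(t)$ for $t=\lambda|z|-4W$ and $t'=\lambda|z'|-4W$. This is clear if $t\le2$ or $t'\ge t/2$.

Otherwise $\psi(t')/\psi(t)\le t^{2/3}$. Since $\lambda t^{1/3}\le(\lambda^2\rho)^{2/3}\le1$,

$$\frac t2\le\lambda|z'-z|\le\lambda|\langle x,x'-x\rangle|+\frac{\lambda a^2}2\le at^{1/3}+\frac{a^2}{2t^{1/3}}.$$

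This forces $t^{2/3}\le3a$ and proves (8).

*Step 4: membership in $\mathcal F_{L_0}$.* By Steps 1–3, there is $M\ge1$, depending only on $\nu$, with

$$|\nabla^3f(x)[h]^3|\le2M\|h\|_x^3,\qquad\mathbf H(x')\preceq M(1+r)\mathbf H(x),\qquad r=\|x'-x\|_x.$$

If $Mr\le\frac12$, the standard self-concordance estimate (Nesterov and Nemirovski, 1994) gives

$$(1-Mr)^2\mathbf H(x)\preceq\mathbf H(x')\preceq(1-Mr)^{-2}\mathbf H(x).$$

The left side of Definition 1 is then at most $6Mr$. If $Mr>\frac12$, it is at most $M(1+r)\le3M^2r$. So $L_0=6M^2$ works.

*Step 5: gap and diameter.* We have $|\nabla f(x^0)|\le2\rho$, and $f$ is $\frac\nu2$-strongly convex by (7). Thus the initial gap is at most $4\rho^2/\nu$, and the initial level set lies within Euclidean distance $8\rho/\nu$ of $x^0$.

Since $|\mathbf H|\le C\lambda^2\rho^2$ everywhere, the local-norm diameter is at most $C\lambda\rho^2/\nu$. Substituting the definitions of $\lambda$ and $\rho$ gives both bounds involving $C_1$. Finally, (3) gives

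$$f^*\le f(0)=-\tfrac12\rho^2+O(\eta\rho^2)\le-4\ell g^2.\qquad∎$$

## C Proofs

### C.1 Proof of Lemma 1

Orthogonality gives $\|\mathbf P_kw\|_{x^k}^2=\langle\mathbf H(x^k)w,\mathbf P_kw\rangle$, which proves the first identity. In particular, $\mathbb E_k\theta_k^2=p$. The bounds on $\mathbb E_k\theta_k^{3/2}$ follow from $\theta_k\le1$ and Jensen's inequality.

For Gaussian sketches, $\theta_k^2$ has the $\mathrm{Beta}(\frac\tau2,\frac{d-\tau}2)$ law, or equals one if $\tau=d$. Hence $\mathbb E_k\theta_k^4=\frac{\tau(\tau+2)}{d(d+2)}\le3p^2$. Hölder's inequality gives $p\le(\mathbb E_k\theta_k^{3/2})^{4/5}(3p^2)^{1/5}$, so

$$\mathbb E_k\theta_k^{3/2}\ge3^{-1/4}p^{3/4}\ge\tfrac34p^{3/4}.$$

The first inequality in (2) holds because $\theta_*^{3/2}=\frac b2p^{3/4}$. By Hölder's inequality, its left side is at most $p^{3/4}\,\mathbb P_k(\theta_k\ge\theta_*)^{1/4}$. This gives the second. ∎

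### C.2 Proof of Lemma 2

Put $t=\theta_kg_k$. Then $\|h_k\|_{x^k}=\alpha_kt$, $-\langle\nabla f(x^k),h_k\rangle=\alpha_kt^2$ and $\alpha_k^2Lt\le2$. Together with convexity, these give all the upper bounds.

By Definition 1, a step of local length $a$ in the direction of $h_k$ decreases $f$ by at least $ta-a^2/2-La^3/6$. The length $\alpha_kt$ maximizes this expression. Evaluating it at $a=\min\{t,\sqrt{t/L}\}$ gives the lower bound. ∎

*Scaling.* Replacing $f$ by $s^2f$ changes $(L,R,\varepsilon)$ to $(L/s,sR,s^2\varepsilon)$. For the same sketches it leaves the iterates unchanged, and it transforms a rule into one with the same $p$ and $b$. We may therefore normalize $L$ as convenient.

### C.3 Proof of Lemma 3

Let $L=1$ and $\|h\|_x=1$, and put $s=\|h\|_{x+th}^2$ for $t>0$. Definition 1, applied at the base point $x+th$, gives $1\le s(1+t\sqrt s)$. Thus $s\ge\frac12\min\{1,t^{-2/3}\}$. Integrating twice,

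$$f(x+ah)\ge f(x)-ga+\tfrac14\min\{a^2,a^{4/3}\},\qquad a\ge0.$$

So $f$ is coercive. The bound follows from $\sup_a(ga-a^2/4)=g^2$ and $\sup_a(ga-a^{4/3}/4)=\frac{27}4g^4$. ∎

### C.4 Proof of Theorem 1

Let $L=1$ and $\delta_k=f(x^k)-f^*$, and assume $\delta_0>\varepsilon$. Convexity gives $\delta_k\le Rg_k$. Together with Lemma 3, this yields

$$g_k\ge G(\delta_k),\qquad G(t)=\max\big\{t/R,\ \tfrac12\min\{t^{1/2},t^{1/4}\}\big\}.$$

We use the variable drift argument (Johannsen, 2010). Suppose that $\mathbb E_k[\delta_k-\delta_{k+1}]\ge D(\delta_k)$ for a positive nondecreasing function $D$. Since $\delta_k$ never increases, the potential $\int_0^{\delta_k}dt/D(\max\{t,\varepsilon\})$ loses at least one in expectation at every step before $T_\varepsilon$. Therefore

$$\mathbb E\,T_\varepsilon\le\frac\varepsilon{D(\varepsilon)}+\int_\varepsilon^{\delta_0}\frac{dt}{D(t)}\le2\int_{\varepsilon/2}^{\delta_0}\frac{dt}{D(t)}.\tag{9}$$

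Since $m(\theta g)\ge\theta^2m(g)$ for $\theta\le1$, Lemma 2 allows $D=\frac p3m(G)$. For $t\le1$ we have $m(G(t))\ge t/4$, so this range contributes at most $\frac Cp(1+\log_+\frac1\varepsilon)$ to (9). For $t\ge1$ we have $m(G)\ge\frac12G^{3/2}$, and

$$\int_{\max\{1,\varepsilon/2\}}^\infty G^{-3/2}\,dt\le C\int_{\varepsilon/2}^\infty\min\{t^{-3/8},(R/t)^{3/2}\}\,dt\le C\Lambda.\tag{10}$$

In the last step, the second entry of the minimum gives $CR^{3/2}\varepsilon^{-1/2}$, and splitting at $t=R^{4/3}$ gives $CR^{5/6}$. Since $\Lambda\ge\sqrt R\ge1$, the first claim follows.

For the second claim put $\kappa=bp^{3/4}$. By Lemma 1 we may assume $\kappa\ge p$. If $t\ge t_1=16\theta_*^{-4}$, then $\theta_*G(t)\ge1$. On this range, (2) lets us increase $D$ to $\max\{D,\frac\kappa6G^{3/2}\}$. By (10), the range contributes at most $C\Lambda/\kappa$.

The remaining range $1\le t\le t_1$ contributes at most

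$$Cp^{-1}t_1^{5/8}\le Cp^{-1}\kappa^{-5/3}\le Cp^{-5/3}/\kappa.\tag{11}$$

This is at most $C\Lambda/\kappa$ when $R\ge p^{-10/3}$. ∎

### C.5 Proof of Proposition 2

Define

$$q=(b/2)^4,\qquad Q(r)=1+3r^{1/2}-\tfrac b6r^{3/2},\qquad\bar Q=\sup_{r\ge0}Q(r),\qquad D_0=\frac{\bar Q+1}q.$$

Choose $\nu$ so small that

$$Q(r)\le\bar Q-9D_0\quad\text{for all }r\ge(2\nu)^{-1/2}.\tag{12}$$

Run SGN with $L=L_0$ on the function of Appendix B, with independent uniform phases $\omega_j$. We prove the probability bound jointly over phases and sketches. By averaging, it then holds for some fixed phases, and Lemma 6 supplies the other assertions.

Write $X_k=\Xi(x^k)$ and $U_k=U(X_k)$, and set

$$\zeta=\min\{k:U_k>W\ \text{or}\ F_0(X_k)<-\ell g^2\},\qquad\mu=p^{3/4}\sqrt{g/L_0}.$$

Increasing $C_2$ makes $\mu$ larger than any given constant depending on $b$. If $K<\zeta$, then $f(x^K)-f^*>\ell g^2$ by Lemma 6. So it suffices to prove $\mathbb P(\zeta>K)\ge\frac12$.

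For $k<\zeta$, monotonicity of $f(x^k)$ gives $-\ell g^2\le F_0(X_k)\le2g^2$. Hence (4) and Lemma 5 apply at $X_k$. Also $\chi(U_k/W)=1$, and the weights $\beta$ in $N$ sum to one there.

**Step 1: the local metric in thirteen coordinates.** Let $k<\zeta$, $x=x^k$ and $a=\lambda\partial_{13}F=1+O(\eta)$. The chain rule gives $\mathbf H=\mathbf J^\top\nabla^2F\,\mathbf J+a\mathbf I$. Put

$$\mathbf A=\nabla^2F+a(\mathbf J\mathbf J^\top)^{-1}.$$

Then $\mathbf H\mathbf J^\top=\mathbf J^\top\mathbf A\mathbf J\mathbf J^\top$, and therefore $\mathbf J\mathbf H^{-1}\mathbf J^\top=\mathbf A^{-1}$.

Block inversion gives

$$(\mathbf J\mathbf J^\top)^{-1}=\operatorname{diag}(\mathbf I_{12},0)+\frac{ww^\top}{|x|^2-|y|^2},\qquad w=(y,-1/\lambda).$$

Here $|w|\le2\eta\rho$ and $|x|^2-|y|^2\ge\rho^2/2$. By (4) and (6),

$$\mathbf A=\mathbf I+\sigma\xi\xi^\top+O(\eta).$$

Let $v=\nabla F/g$ and $r_k=g_k/g$. Then $|v|=1+O(\eta)$ and $r_k^2=\langle\mathbf A^{-1}v,v\rangle$, so

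$$\tfrac14\le r_k^2\le3/\nu.\tag{13}$$

Now suppose also that $U_k\ge W/2$. By Lemma 5, there are orthonormal vectors $e,e'$ with $v=e+O(\eta)$ and $\nabla U=e'+O(\eta)$. Thus $\xi=(e+e')/\sqrt2+O(\eta)$. Since $e'-e$ is perpendicular to $e+e'$,

$$r_k^2=\frac12+\frac1{2(1+\sigma)}+O(\eta/\nu^2),\qquad\big(\|\mathbf J^\top(\nabla U-v)\|_x^*\big)^2=2+O(\eta/\nu^2)\le4.\tag{14}$$

Call $x^k$ *soft* if $\sigma=-(1-\nu)$ there. By (14), a soft point with $U_k\ge W/2$ has $r_k\ge(2\nu)^{-1/2}$.

**Step 2: the drift of one step.** Fix the phases and let $k<\zeta$. By Lemma 2, (7) and (13), both $|h_k|^2$ and $|\mathbf Jh_k|^2$ are at most $C_b\theta_kg$. Also

$$X_{k+1}-X_k=\mathbf Jh_k+\tfrac\lambda2|h_k|^2e_{13}.$$

Since $\lambda$ and $|\nabla^2U|$ are at most $C_b/g$, we get

$$|U_{k+1}-U_k|\le C_b\sqrt{\theta_kg},\qquad U_{k+1}-U_k\le\langle\nabla U,\mathbf Jh_k\rangle+C_b.\tag{15}$$

Suppose that $U_k\ge W/2$, and split

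$$\langle\nabla U,\mathbf Jh_k\rangle=\tfrac1g\langle\nabla f(x^k),h_k\rangle+\langle\mathbf J^\top(\nabla U-v),h_k\rangle.$$

For large $C_2$ we have $L_0\theta_*g_k\ge1$. By Lemma 2 and (2), the first term has mean at most $-\frac b6r_k^{3/2}\mu$.

For the second term put $u=\mathbf H^{-1}\mathbf J^\top(\nabla U-v)$, so that $\|u\|_x\le2$ by (14). Since $h_k$ lies in the range of $\mathbf P_k$, this term is at most $\|\mathbf P_ku\|_x\|h_k\|_x$. By Cauchy–Schwarz, Lemmas 1 and 2, and $\mathbb E_k\theta_k\le\sqrt p$, its mean is at most

$$2\sqrt p\,\big(2\sqrt p\,r_kg/L_0\big)^{1/2}\le3r_k^{1/2}\mu.$$

Taking $\mu$ larger than the additive constant in (15), we conclude that

$$\mathbb E_k[U_{k+1}-U_k]\le\mu\,Q(r_k).\tag{16}$$

**Step 3: long steps meet fresh phases.** Say that $x$ *touches* $\omega_j$ if $|\eta F_0(\Xi(x))/g-j|<1$. A point touches at most two phases, and $f$ near that point depends on no others.

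Let $\mathcal G_k$ be generated by $\mathbf S_0,\dots,\mathbf S_{k-1}$ and the phases touched by $x^0,\dots,x^{k-1}$. It determines $x^k$ and the event $\{k<\zeta\}$. The rule uses only information at visited points, so each phase can be sampled when it is first touched. Conditional on $\mathcal G_k$, the phases not yet revealed are therefore independent and uniform.

Put $I_k=\mathbf 1\{\theta_k\ge\theta_*\}$ and $I_{-1}=0$. If $k<\zeta$ and $I_{k-1}=1$, then Lemma 2 and (13) give, for every $i<k$,

$$f(x^i)-f(x^k)\ge f(x^{k-1})-f(x^k)\ge\frac{(\theta_*g/2)^{3/2}}{3\sqrt{L_0}}\ge c_b\mu g.$$

Since $|N|=O(1)$ and $\mu$ is large, this implies $F_0(X_i)-F_0(X_k)>2g/\eta$. Hence all phases touched by $x^k$ are new. Each gives $\Sigma''=-1$ with probability at least $\frac13$, so $x^k$ is soft with conditional probability at least $\frac19$.

On the event $\{k<\zeta,\ U_k\ge W/2\}$, inequalities (12) and (16) now give

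$$\mathbb E[U_{k+1}-U_k\mid\mathcal G_k]\le\mu(\bar Q-D_0I_{k-1}).$$

By (2), $\mathbb E[I_k\mid\mathcal G_k]\ge q$. So the corrected process $Z_k=U_k-\mu D_0I_{k-1}$ satisfies, on the same event,

$$\mathbb E[Z_{k+1}-Z_k\mid\mathcal G_k]\le\mu(\bar Q-D_0q)=-\mu.\tag{17}$$

**Step 4: the iterates stay in the tube.** We use an exponential drift argument as in Hajek (1982). By (15), for $k<\zeta$,

$$|Z_{k+1}-Z_k|\le C_b\sqrt g,\qquad\mathbb E[(Z_{k+1}-Z_k)^2\mid\mathcal G_k]\le C_b\sqrt p\,g.$$

Take $t=c_bp^{1/4}g^{-1/2}$ with $c_b$ small. Since $e^s\le1+s+s^2$ for $s\le1$, inequality (17) implies

$$\mathbb E[e^{t(Z_{k+1}-Z_k)}\mid\mathcal G_k]\le1-t\mu+C_bt^2\sqrt p\,g\le1.$$

For each fixed $j$, stop the process $e^{t(Z_k-Z_j)}$, $k\ge j$, as soon as $U_k<W/2$ or $k\ge\zeta$. The stopped process is a nonnegative supermartingale. It reaches $e^{tW/4}$ with probability at most $e^{-tW/4}$.

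Suppose that $\zeta\le K$ and $U_\zeta>W$. Since $U_0\le\eta W$, there is a last index $j-1<\zeta$ with $U_{j-1}<W/2$. Then $U_j\le W/2+C_b\sqrt g$, so $Z_\zeta-Z_j\ge W/4$ for large $g$. A union bound over $j$ gives

$$\mathbb P(\zeta\le K,\ U_\zeta>W)\le Ke^{-tW/4}\le g^3\exp(-c_bg^{1/3})\le\tfrac14.$$

Here we used $c_1\le1$, $\ell\le g^2$ and $p\ge g^{-2/3}$.

**Step 5: progress along the tube is slow.** By Lemmas 1 and 2 and (13), each step before $\zeta$ decreases $f$ by at most $C_bp^{3/4}g^{3/2}$ in expectation. For small $c_1$,

$$\mathbb E[f(x^0)-f(x^{\min\{K,\zeta\}})]\le\ell g^2/8.$$

If $\zeta\le K$ and $F_0(X_\zeta)<-\ell g^2$, this decrease is at least $\ell g^2/2$. By Markov's inequality, that event has probability at most $\frac14$. Together with Step 4, this proves $\mathbb P(\zeta>K)\ge\frac12$. ∎

### C.6 Proof of Theorem 2

Normalize $L=L_0$, and set

$$\bar\varepsilon=\max\{\varepsilon,C_2R^{4/3}\},\qquad g=\frac{C_1\bar\varepsilon}R,\qquad\ell=\frac{R^2}{C_1^2\bar\varepsilon}.$$

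Then $C_1\ell g=R$ and $\ell g^2=\bar\varepsilon\ge\varepsilon$. Also $g^2/\ell\ge C_2^3$ and $g\ge C_2R^{1/3}$.

The hypotheses on $R$ and $\varepsilon$ ensure that $\ell\ge10$ and $R^{1/3}\ge p^{-3/2}$. So Proposition 2 applies. The claim follows from

$$\ell\sqrt g=C_1^{-3/2}R^{3/2}\bar\varepsilon^{-1/2}\ge c_b\Lambda.\qquad∎$$

### C.7 Proofs of Theorem 3 and Corollaries 1 and 2

The upper bounds in Theorem 3 follow from Theorem 1. The Gaussian lower bound is Theorem 2 with $b=\frac34$.

For coordinate sketches, consider $\tilde f(x,w)=f(x)+\frac12|w|^2$ on $\mathbb R^{13}\times\mathbb R^{d-13}$, started at $w=0$. Its Hessian is block diagonal, so $w$ stays zero. Call an iteration *active* if it samples at least one of the first thirteen coordinates. This has probability $\pi\le13p$, and the other iterations do not move.

The active iterations are SGN on $f$ with an unbiased rule of parameter $p/\pi\ge\frac1{13}$. By Lemma 1, that rule is $\frac12$-spread. Choose $f$ by applying Proposition 2 to it.

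Then $\tilde f\in\mathcal F_{L_0}$. Its squared level-set diameter exceeds that of $f$ by at most $8(f(x^0)-f^*)$, so its diameter is still at most $C\ell g$.

The times of the active iterations are independent of the embedded run. By Markov's inequality, with probability at least $\frac12$ the first $\lfloor K/(26p)\rfloor$ iterations contain at most $K$ active ones. Choose parameters as in Appendix C.6, with $C_1$ enlarged. For $LR\ge C$ and $0<\varepsilon\le cR^2$, we obtain an $(L,R)$-instance with

$$\mathbb P(T_\varepsilon>c'\Lambda/p)\ge\tfrac14,\tag{18}$$

where $c'>0$ is absolute. This proves Theorem 3.

For Corollary 1, apply (18) with $\varepsilon=c'^2LR^3/(pk)^2$. The assumed range of $k$ gives $\varepsilon\le cR^2$ and $c'\Lambda/p=k$. Hence $\mathbb E[f(x^k)-f^*]\ge\varepsilon/4$.

For the upper bounds in Corollary 2, repeat Appendix C.4 with (10) replaced by $\int_1^\Delta G^{-3/2}dt\le C\Delta^{5/8}$. The term (11) is absorbed because $p^{-5/3}\le\Delta^{5/8}$.

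For the lower bounds, use Proposition 2, directly for Gaussian sketches and through the embedding above for coordinate sketches. Take $\ell=(g/C_2)^2$, and choose $g$ so that $C_1L_0^2\ell g^2=\Delta$. Then $g=\Theta(\Delta^{1/4})$, so the hypotheses of the proposition hold and $\ell g^2\ge L_0^{-2}$. Finally, $\ell\sqrt g=\Theta(\Delta^{5/8})$. ∎

### C.8 Proof of Proposition 1

Take $f(x)=\frac12|x|^2$ and $|x^0|=R/2$. This is an $(L,R)$-instance with initial gap $R^2/8$.

By Lemmas 1 and 2, the expected decrease in each step is at most $\frac12p^{3/4}R^{3/2}L^{-1/2}$. The total decrease by time $T_\varepsilon$ is at least $R^2/16$. Summing conditional expectations up to $T_\varepsilon$ gives the first claim.

On this function, $f(x^{k+1})\ge(1-\theta_k^2)f(x^k)$. For Gaussian sketches with $d\ge13$ and $\tau\le d/2$,

$$\mathbb E_k[-\log(1-\theta_k^2)]\le\mathbb E_k\frac{\theta_k^2}{1-\theta_k^2}=\frac\tau{d-\tau-2}\le3p.$$

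The same summation, applied to $\log f(x^k)$, gives the second claim. ∎
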